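# Embedding subspaces of $L_1$ into $l_1^N$: one sequence for all $N$, and an explicit bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $n$-dimensional subspace of real $L_1$. We show that, after one change of density, there is a sequence of points of which any $N\ge n$ consecutive terms, taken with equal weights, reproduce the norm on $X$ with relative error at most $C(n/N)^{1/2}$. We also show that for every $\varepsilon>0$ the space $X$ is $(1+\varepsilon)$-isomorphic to a subspace of $l_1^N$ with $N\le(1+\sqrt{1+\varepsilon})^4\varepsilon^{-2}n$. The method of the first result also gives a Kadison–Singer type partition theorem in $l_1$, without logarithmic loss, for subspaces with small leverage scores.

## 1. Introduction

We study the following question.

(\*) Let $X$ be an $n$-dimensional subspace of $L_1=L_1(0,1)$, and let $N(X,\varepsilon)$ be the least $N$ for which $l_1^N$ has a subspace $Y$ with Banach–Mazur distance $d(X,Y)\le1+\varepsilon$. How large can $N(X,\varepsilon)$ be, and can one choice of coordinates serve for all $\varepsilon$?

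Scalars are real, and $c,C$ stand for positive universal constants whose values may change. After work of Schechtman [12] and of Bourgain, Lindenstrauss and Milman [4], Talagrand [14] obtained

$$N(X,\varepsilon)\le CK(X)^2\varepsilon^{-2}n \tag{1}$$

for small $\varepsilon$, where $K(X)\le C(\log 2n)^{1/2}$ is the $K$-convexity constant. He left open whether $K(X)$ is needed. Reis and Rothvoss [10] recently removed it, proving that for $0<\varepsilon\le1$

$$N(X,\varepsilon)\le C\varepsilon^{-2}n. \tag{2}$$

Their embedding evaluates functions at finitely many points, with unequal weights. Both the points and the weights depend on $\varepsilon$, and the constant is unspecified. Dai and Kosov [5] then showed that, after Lewis's change of density, equal weights are possible with

$$N\le C\varepsilon^{-2}\log^3(2/\varepsilon)\,n \tag{3}$$

points, which again depend on $\varepsilon$.

For embeddings by weighted point evaluations, the order $\varepsilon^{-2}n$ cannot be lowered in general when $\varepsilon>n^{-1/2}$ (see [1] and the discussion in [10]). We keep this order and strengthen (1) and (2) in two other ways. To give a meaning to point values, we fix representatives for a basis of $X$.

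**Theorem 1.** *For every $n$-dimensional subspace $X$ of $L_1$ there are a probability density $g$ on $(0,1)$ and points $t_1,t_2,\dots$ with $g(t_k)>0$ that have the following property. For every set $I$ of $N\ge n$ consecutive positive integers and every $f\in X$,*

$$\Big|\frac1N\sum_{k\in I}\frac{|f(t_k)|}{g(t_k)}-\|f\|_1\Big|\le C\Big(\frac nN\Big)^{1/2}\|f\|_1. \tag{4}$$

Thus the logarithm in (3) can be removed. Moreover, there is a single linear map from $X$ into the space of sequences such that, for every $0<\varepsilon\le 1$, every run of at least $C\varepsilon^{-2}n$ consecutive coordinates is a $(1+\varepsilon)$-embedding.

If $\varepsilon$ is given in advance, the constant can be made explicit.

**Theorem 2.** *For every $n$-dimensional subspace $X$ of $L_1$ and every $\varepsilon>0$,*

$$N(X,\varepsilon)\le\big(1+\sqrt{1+\varepsilon}\big)^4\varepsilon^{-2}n. \tag{5}$$

*In particular, for every integer $N>n$ there is a subspace $Y$ of $l_1^N$ with*

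$$d(X,Y)\le\Big(\frac{\sqrt N+\sqrt n}{\sqrt N-\sqrt n}\Big)^2. \tag{6}$$

So the constant in (2) can be taken to be $16+O(\varepsilon)$, and $4n$ coordinates always give distortion at most $9$. The right side of (6) is exactly the bound of Batson, Spielman and Srivastava [2] for quadratic forms.

The change of density in Theorem 1 is unnecessary under the hypothesis used in [5].

**Theorem 3.** (a) *Let $X$ be a finite-dimensional space of bounded measurable functions on a probability space $(\Omega,\mu)$, and suppose that $\sup|f|^2\le H\|f\|_{L_2(\mu)}^2$ for all $f\in X$, where $H\ge1$. Then there are $\omega_1,\omega_2,\dots\in\Omega$ such that, for every set $I$ of $N\ge H$ consecutive positive integers and every $f\in X$,*

$$\Big|\frac1N\sum_{k\in I}|f(\omega_k)|-\|f\|_{L_1(\mu)}\Big|\le C\Big(\frac HN\Big)^{1/2}\|f\|_{L_1(\mu)}.$$

(b) *Let $X$ be a subspace of $\mathbb R^m$ with leverage scores at most $\alpha$, that is, $\max_i x_i^2\le\alpha\sum_i x_i^2$ for all $x\in X$. For every integer $r\ge1$ there is a partition $I_1,\dots,I_r$ of $\{1,\dots,m\}$, with empty parts allowed, such that*

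$$\Big|\sum_{i\in I_j}|x_i|-\frac1r\|x\|_1\Big|\le C\Big(\sqrt{\frac\alpha r}+\alpha\Big)\|x\|_1\qquad(x\in X,\ j\le r). \tag{7}$$

Part (b) is an $l_1$ counterpart of the theorem of Marcus, Spielman and Srivastava [9]. For $r=2$, Theorem 1.3 of [5] gives the error $C\sqrt\alpha\,\log^{3/2}(2/\alpha)$, and we shall see that the order $\sqrt\alpha$ is optimal. The results of [5] treat all exponents $p\in[1,2]$ simultaneously, whereas ours concern $p=1$ only. We use [5], at fixed accuracy, in the proof of Theorem 3. The proofs of Theorems 1 and 2 rely on none of (1)–(3).

## 2. The choice of signs

Talagrand halves the number of coordinates with random signs, and this is where $K(X)$ enters. Reis and Rothvoss use fractional signs, which produce unequal weights. We shall find true signs without losing the factor $K(X)$.

For a probability measure $P$ on a Euclidean space, let $\Delta(P,v)$ be the total variation norm of the difference between $P$ and its translate by $v$. For a density, this is the $L_1$ distance between the density and its translate. The quantity $\Delta(P,v)$ is subadditive in $v$, and $\Delta(UP,Uv)\le\Delta(P,v)$ for the image $UP$ of $P$ under a linear map $U$. We write $h_K$ for the support function of a convex body $K$.

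**Proposition 1.** *Let $K\subset\mathbb R^n$ be a symmetric convex body, and let $\rho$ be a probability density vanishing outside $K$. Let $M$ be even, and let $a_1,\dots,a_M\in\mathbb R^n$ satisfy $\Delta(\rho,sa_i)\le q|s|$ for all real $s$. Then there are signs $\sigma_i=\pm1$ with $\sum_i\sigma_i=0$ such that, with $C_0=3456$,*

$$\Big|\sum_{i\le M}\sigma_i|\langle a_i,x\rangle|\Big|\le h_K(x)+C_0q\sum_{i\le M}|\langle a_i,x\rangle|\qquad(x\in\mathbb R^n). \tag{8}$$

We need a balancing lemma. The use of nearly translation invariant measures for vector balancing comes from the work of Guo, Fang and Lu [7] on the Komlós conjecture. The form below and its splitting argument are due to Karingula and Lovett [8]. We include the proof.

**Lemma 1.** *Let $P$ be a probability measure with barycenter $b$, carried by a compact convex set $B\subset\mathbb R^d$. If $\Delta(P,6v_j)\le2/3$ for $j\le k$, then $b+\sum_{j\le k}\eta_jv_j\in B$ for some signs $\eta_j$.*

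*Proof.* We use induction on $k$, in all dimensions at once. The case $k=0$ is clear. Put $v=3v_k$, and let $P_+,P_-$ be the translates of $P$ by $-v,v$. On $\mathbb R^d\times\mathbb R$ consider the probability measure

$$Q=\tfrac12(P_+\vee P_-)\otimes\delta_0+\tfrac12(P_+\wedge P_-)\otimes\delta_1 .$$

Its barycenter is $(b,\beta)$, where $\beta=\frac12\big(1-\frac12\Delta(P,2v)\big)\ge\frac13$. The numerical inequality

$$|s\vee t-s'\vee t'|+|s\wedge t-s'\wedge t'|\le|s-s'|+|t-t'|,$$

applied to densities with respect to a common dominating measure, gives $\Delta(Q,(u,0))\le\Delta(P,u)$ for every $u$. Also, $Q$ is carried by the convex hull $B'$ of the three compact convex sets

$$(B-v)\times\{0\},\qquad(B+v)\times\{0\},\qquad\big((B-v)\cap(B+v)\big)\times\{1\}.$$

By induction, $(z,\beta)\in B'$ for some $z=b+\sum_{j<k}\eta_jv_j$. Hence $z=\lambda_+z_++\lambda_-z_-+\beta z_0$, where $\lambda_\pm\ge0$, $\lambda_++\lambda_-=1-\beta$, and the points $z_++v$, $z_--v$, $z_0\pm v$ belong to $B$. It follows that $z+sv\in B$ whenever $|s-(\lambda_+-\lambda_-)|\le\beta$. These $s$ form a closed subinterval of $[-1,1]$ of length at least $2/3$, which must contain $1/3$ or $-1/3$. $\square$

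*Proof of Proposition 1.* We may assume $q\le1/1152$, since otherwise (8) holds for all signs. Put $L=72$ and

$$A=\Big\{t\in[-L,L]^M:\ h_K(x)+\sum_it_i|\langle a_i,x\rangle|\ge0\ \text{ for all }x\Big\}.$$

This set is compact and convex. We shall construct a measure on $A$ that is nearly translation invariant and has a small barycenter.

Give $\mathbb R^n\times[-L,L]^M$ the product of Lebesgue measure and the uniform probability. On this space,

$$G_0(y,t)=\rho\Big(y+\sum_it_ia_i\Big)$$

is a probability density. For a function $u\ge0$ on $[-L,L]$, its nondecreasing rearrangement $u^*$ is determined by

$$u^*(s)>\lambda\iff|\{u>\lambda\}|>L-s\qquad(\lambda\ge0).$$

It has the same distribution as $u$. Integration over level sets shows that $\|u^*-v^*\|_1\le\|u-v\|_1$. For $i=1,\dots,M$, obtain $G_i$ from $G_{i-1}$ by rearranging in the variable $t_i$, all other variables being fixed. Each $G_i$ is a probability density.

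*The support.* We claim that $G_i(y,t)>0$ implies

$$\langle y,x\rangle+\sum_{j>i}t_j\langle a_j,x\rangle\le h_K(x)+\sum_{j\le i}t_j|\langle a_j,x\rangle|\qquad(x\in\mathbb R^n). \tag{9}$$

For $i=0$ this holds because $\rho$ vanishes outside $K$. Assume it for $i-1$, and let $G_i(y,t)>0$. Let $E$ be the set of $\tau\in[-L,L]$ for which $G_{i-1}$ is positive when $t_i$ is replaced by $\tau$. Then $|E|>L-t_i$, so $E$ contains a number $\ge-t_i$ and a number $\le t_i$. Given $x$, one of these two numbers satisfies $\tau\langle a_i,x\rangle\ge-t_i|\langle a_i,x\rangle|$. The inequality for $i-1$ at this $\tau$ gives (9).

Let $P$ be the law of $t$ under the density $G_M$. Adding (9) for $x$ and $-x$, with $i=M$, shows that $P$ is carried by $A$.

*The dependence on each variable.* Put

$$J_i(G)=\int\mathbb E\,|G(y,t)-G(y,t')|\,dy,$$

where $t$ is uniform on the cube and $t'$ is obtained from $t$ by resampling the $i$th coordinate. Rearrangement in $t_i$ leaves $J_i$ unchanged, since it preserves distributions. Rearrangement in another variable does not increase $J_i$, since it contracts $L_1$ distances. (This is the usual monotonization of influences; compare [3].) Therefore

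$$J_i(G_M)\le J_i(G_0)\le q\,\mathbb E|t_i-t_i'|=\tfrac23Lq.$$

So $G_M$ is within $\frac23Lq$ in $L_1$ of its average over $t_i$. Consequently $P$ is within $\frac23Lq$, in total variation norm, of a probability under which $t_i$ is uniform on $[-L,L]$ and independent of the other coordinates. If $b$ is the barycenter of $P$, we conclude that

$$|b_i|\le\tfrac23L^2q=C_0q,\qquad\Delta(P,\pm6e_i)\le\frac6L+\frac43Lq\le\frac16 .$$

*The signs.* For $j\le M/2$ let $u_j=e_{2j-1}-e_{2j}$ and $v_j=(u_j,-u_j)\in\mathbb R^{2M}$. By subadditivity, $\Delta(P\otimes P,6v_j)\le2/3$. Lemma 1, applied to $P\otimes P$ on $A\times A$, yields $\sigma=\sum_j\eta_ju_j$ with $b+\sigma\in A$ and $b-\sigma\in A$. The coordinates of $\sigma$ are signs with sum zero, and the two inclusions give (8). $\square$

## 3. Proof of Theorem 1

Let $(\Omega,\mu)$ be a probability space, and let $f_1,\dots,f_n$ be a basis of $X\subset L_1(\mu)$. Write

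$$a(\omega)=(f_1(\omega),\dots,f_n(\omega)),\qquad h(x)=\int|\langle a(\omega),x\rangle|\,d\mu(\omega).$$

The norm $h$ is the support function of a symmetric convex body $Z$. For $H\ge1$, call the pair $(\mu,a)$ *$H$-regular* if some probability density $\rho$ vanishing outside $Z$ satisfies

$$\Delta(\rho,sa(\omega))\le H|s|\qquad(\omega\in\Omega,\ s\in\mathbb R).$$

**Proposition 2.** *If $(\mu,a)$ is $H$-regular, there is a sequence $(\omega_k)$ in $\Omega$ such that, for every finite interval $I$ of indices and every $x$,*

$$\Big|\sum_{k\in I}|\langle a(\omega_k),x\rangle|-|I|\,h(x)\Big|\le C\big(\sqrt{H|I|}+H\big)h(x). \tag{10}$$

*If $\mu$ is uniform on a set of $2^l$ points, there is also an ordering of that set for which (10) holds for all intervals.*

*Proof.* Define the *error* of a list $\omega_1,\dots,\omega_M$ to be

$$\sup_{h(x)=1}\Big|\frac1M\sum_{k\le M}|\langle a(\omega_k),x\rangle|-1\Big|.$$

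Put $D=C_0H$, and let $M_0$ be the least power of $2$ that is at least $64D$.

Suppose that a list of length $2M$ has error $\gamma\le1$. Apply Proposition 1 with $K=sZ$ and the corresponding dilate of $\rho$, so that $q=H/s$. The right side of (8) is at most $(s+4MD/s)h(x)$, which equals $4\sqrt{MD}\,h(x)$ for $s=2\sqrt{MD}$. Hence the list splits into two lists of length $M$, each with error at most $\gamma+2\sqrt{D/M}$.

Now take a list of length $2^l\ge M_0$ with error $\delta\le1/8$. Split it, split both halves, and continue down to length $M_0$. By induction, each block of length $M\ge M_0$ so obtained has error at most

$$\delta+7\sqrt{D/M}\le1, \tag{11}$$

because $7/\sqrt2+2\le7$. Reorder the list so that these blocks occupy the dyadic intervals $[kM,(k+1)M)$, with indices starting at $0$. For the second assertion we use the list of all points, for which $\delta=0$.

For the first assertion, fix $j$ with $2^j\ge M_0$. The law of large numbers holds uniformly on the compact set $\{h=1\}$, since $a$ is integrable. It provides a list of length $2^l\ge2^j$ with error $\delta\le\sqrt{D/2^j}$. Split it as above, keep one block of length $2^j$, and place that block at the indices $[2^j,2^{j+1})$. Doing this for every such $j$ gives a sequence indexed by the integers $k\ge M_0$. Each dyadic interval of these indices lies in one of the blocks $[2^j,2^{j+1})$.

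In both cases, (11) shows that every dyadic interval of length $M\ge M_0$ has error at most $8\sqrt{D/M}\le1$. An arbitrary interval $I$ is a disjoint union of such dyadic intervals, at most two of each length, and of at most two further pieces, each contained in a dyadic interval of length $M_0$. A dyadic interval of length $M$ contributes at most $8\sqrt{DM}\,h(x)$ to the left side of (10). Each further piece contributes at most $2M_0h(x)$, as the summands are nonnegative. Summing the geometric series gives (10). Finally, renumber the sequence from $1$. $\square$

It remains to choose the density. In place of Lewis's density we use one defined by the projections of $Z$.

Let $\mu$ be Lebesgue measure on $(0,1)$, and let $\rho$ be the uniform density on $Z$. Let $S_Z$ be the surface area measure of $Z$ on the unit sphere. We use the classical formulas (see [13, Chapter 5])

$$2|v|\operatorname{vol}_{n-1}(Z|v^\perp)=\int|\langle v,u\rangle|\,dS_Z(u),\qquad n\operatorname{vol}_n(Z)=\int h\,dS_Z,$$

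where $Z|v^\perp$ is the orthogonal projection of $Z$ onto $v^\perp$. Define the norm

$$\kappa(v)=\frac1{\operatorname{vol}_n(Z)}\int|\langle v,u\rangle|\,dS_Z(u).$$

On each line parallel to $v$, the symmetric difference of $Z$ and $Z+sv$ has length at most $2|s||v|$. The first formula therefore gives $\Delta(\rho,sv)\le|s|\kappa(v)$. The second formula and Fubini's theorem give $\int\kappa(a)\,d\mu=n$.

Thus $g=\kappa(a)/n$ is a probability density. On $\{g>0\}=\{a\ne0\}$, replace $d\mu$ by $g\,d\mu$ and $a$ by $a/g$. This changes neither $h$ nor $Z$, and $\kappa(a/g)=n$ everywhere. The new pair is $n$-regular, so (4) follows from Proposition 2. $\square$

## 4. Proof of Theorem 2

The proof maximizes a product of two volumes, with a fixed penalty for each coordinate used. The two volumes play the part of the two barriers in [2]. The separate convexity of the volume of a Minkowski difference is the main observation of [10]. Penalized barrier functions were used to sparsify sums of matrices by Friedland [6].

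Let $a_1,\dots,a_M$ be nonzero vectors spanning $\mathbb R^n$. For $u\in\mathbb R^M$, with coordinates of either sign, put

$$h_u(x)=\sum_iu_i|\langle a_i,x\rangle|,\qquad W(u)=\{y:\langle y,x\rangle\le h_u(x)\text{ for all }x\},$$

and let $V(u)=\operatorname{vol}_nW(u)$. Let $\Gamma$ be the open convex cone of those $u$ for which $h_u(x)>0$ whenever $x\ne0$.

**Lemma 2.** *The function $V$ is continuous on $\mathbb R^M$, positive exactly on $\Gamma$, and differentiable on $\Gamma$. For $u\in\Gamma$, the numbers $d_i=\partial_i\log V(u)$ are nonnegative and satisfy*

$$\sum_iu_id_i=n,\qquad V(u+te_i)\ge V(u)(1+td_i)\quad(t\in\mathbb R). \tag{12}$$

*Proof.* If $u\in\Gamma$, then $W(u)$ contains a ball. The function $V$ is positively homogeneous of degree $n$, and $W(u)+W(u')\subset W(u+u')$. By the Brunn–Minkowski inequality, $V^{1/n}$ is concave, hence continuous, on $\Gamma$.

If $u\notin\Gamma$, there is a unit vector $x$ with $h_u(x)\le0$. As $u'\to u$, the sets $W(u')$ stay bounded and lie in the slabs $|\langle y,x\rangle|\le\max(h_{u'}(x),0)$. Thus $V(u')\to0=V(u)$.

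Next let $t>0$. The set $W(u+te_i)$ contains $W(u)+[-ta_i,ta_i]$. The set $W(u-te_i)$ contains every $y$ for which both points $y\pm ta_i$ lie in $W(u)$. If a line parallel to $a_i$ meets $W(u)$ in a segment of length $\ell$, it therefore meets these two sets in lengths at least $\ell+2t|a_i|$ and $\ell-2t|a_i|$. By integration,

$$V(u+te_i)+V(u-te_i)\ge2V(u).$$

So $V$ is convex in each variable separately.

On $\Gamma$, this convexity and the concavity of $V^{1/n}$ give opposite inequalities between the left and right partial derivatives. Hence all partial derivatives exist. A concave function that has all its partial derivatives at an interior point is differentiable there [11, Theorem 25.2]. Now (12) follows from Euler's identity and separate convexity. Finally $d_i\ge0$, because $V$ is nondecreasing in each variable. $\square$

Write $\mathbf 1=(1,\dots,1)$.

**Proposition 3.** *For every $R>1$ there is $w\in[0,\infty)^M$, with at most $n\big(\frac{R+1}{R-1}\big)^2$ nonzero coordinates, such that $h_{\mathbf 1}\le h_w\le R^2h_{\mathbf 1}$.*

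*Proof.* Put $\theta=(R-1)/(R+1)$, so that $1-\theta^2=4R/(R+1)^2$. For $w\in[0,\infty)^M$ let

$$F(w)=V(w-\mathbf 1)\,V(R^2\mathbf 1-w)\,(1-\theta^2)^{|\operatorname{supp}w|}.$$

This function is upper semicontinuous, and $F(R\mathbf 1)>0$. If $F(w)>0$, then $h_{\mathbf 1}\le h_w\le R^2h_{\mathbf 1}$. In particular $w_i|a_i|^2\le R^2h_{\mathbf 1}(a_i)$, so the set $\{F>0\}$ is bounded. Thus $F$ attains a positive maximum at some $w$, and we need only bound the support of this $w$. Set

$$q_i=(\partial_i\log V)(w-\mathbf 1),\qquad p_i=(\partial_i\log V)(R^2\mathbf 1-w).$$

We test maximality in three ways.

First, a small change of a nonzero weight does not change the support. Hence $p_i=q_i$ whenever $w_i>0$, and we may put

$$S=\sum_iw_iq_i=\sum_iw_ip_i.$$

Second, suppose that $w_i>0$ and $w_iq_i<\theta$. By (12), replacing $w_i$ by $0$ multiplies $F$ by at least

$$\frac{(1-w_iq_i)(1+w_iq_i)}{1-\theta^2}>1,$$

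which is impossible. Therefore $\theta\,|\operatorname{supp}w|\le S$.

Third, suppose that $q_i>Rp_i$ for some $i$. Put $t=(R-1)/(2q_i)$. Then $1+tq_i=(R+1)/2$ and $1-tp_i>(R+1)/(2R)$. By (12), adding $t$ to $w_i$ multiplies $F$ by at least

$$(1+tq_i)(1-tp_i)(1-\theta^2)>1,$$

which is again impossible. Therefore $q_i\le Rp_i$ for all $i$.

The identity in (12), at the points $w-\mathbf 1$ and $R^2\mathbf 1-w$, reads

$$\sum_iq_i=S-n,\qquad R^2\sum_ip_i=S+n.$$

It follows that $S-n\le(S+n)/R$, that is, $S\le n/\theta$. Hence $|\operatorname{supp}w|\le n/\theta^2$. $\square$

To prove Theorem 2, let $R=\sqrt{1+\varepsilon}$. Then $n\big(\frac{R+1}{R-1}\big)^2$ is the right side of (5). Choose $R_1\in(1,R)$ so close to $R$ that replacing $R$ by $R_1$ does not change the integer part of this number. Approximating a basis by simple functions, we find a subspace of some $l_1^M$ at distance at most $(R/R_1)^2$ from $X$. Apply Proposition 3, with $R_1$, to its nonzero coordinate functionals $a_i$. The map $x\mapsto(w_i\langle a_i,x\rangle)_{i\in\operatorname{supp}w}$ has distortion at most $R_1^2$, and (5) follows. Taking $R=(\sqrt N+\sqrt n)/(\sqrt N-\sqrt n)$ gives (6). $\square$

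## 5. Further comments

We now prove Theorem 3, in which the measure is prescribed. We may assume $X\ne\{0\}$. We need the following case of Theorem 1.1 of Dai and Kosov [5], obtained by taking $p_0=1$ and $\varepsilon=1/2$ there. Under the hypothesis of Theorem 3(a), there are $M\le CH$ points $\xi_1,\dots,\xi_M$ such that for all $f\in X$

$$\frac1M\sum_j|f(\xi_j)|\le\frac32\|f\|_{L_1(\mu)},\qquad\frac1M\sum_jf(\xi_j)^2\ge\frac12\|f\|_{L_2(\mu)}^2. \tag{13}$$

**Lemma 3.** *Under the hypothesis of Theorem 3(a), the pair $(\mu,a)$ is $CH$-regular.*

*Proof.* Define $U:\mathbb R^M\to\mathbb R^n$ by $Uz=\frac2{3M}\sum_jz_ja(\xi_j)$. By the first inequality of (13), $U$ maps $[-1,1]^M$ into $Z$. By the second, $U$ is onto, and for every $\omega$ and $x$

$$\langle a(\omega),x\rangle^2\le\frac{2H}M\sum_j\langle a(\xi_j),x\rangle^2=\frac92HM\,|U^*x|^2 .$$

By duality, $a(\omega)=Uv$ for some $v$ with $|v|\le3\sqrt{HM/2}\le CH$.

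Consider the probability density $\phi(z)=\prod_j\cos^2(\pi z_j/2)$ on $[-1,1]^M$, extended by zero. It is continuously differentiable. Under $\phi$, the variables $\partial_j\log\phi=-\pi\tan(\pi z_j/2)$ are independent, with mean zero and variance $\pi^2$. By the Cauchy–Schwarz inequality,

$$\Delta(\phi,sv)\le|s|\,\|\partial_v\phi\|_1\le\pi|s||v|.$$

The image of $\phi$ under $U$ is therefore a density with the required properties. $\square$

Theorem 3(a) follows from Lemma 3 and Proposition 2.

For (b), append zero coordinates so that $m$ becomes a power of $2$. They are discarded at the end. With $\mu$ uniform on $\{1,\dots,m\}$, the hypothesis of (a) holds with $H=\alpha m\ge1$. By Lemma 3 and the second assertion of Proposition 2, the coordinates can be ordered so that, for every interval $I$ and every $x\in X$,

$$\Big|\sum_{i\in I}|x_i|-\frac{|I|}m\|x\|_1\Big|\le C\Big(\sqrt{\frac{\alpha|I|}m}+\alpha\Big)\|x\|_1.$$

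Cut the ordered set into $r$ intervals whose lengths differ from $m/r$ by at most $1$. Since $1/m\le\alpha$, this gives (7). $\square$

A standard example shows that the order $\sqrt\alpha$ in (7) is optimal for $r=2$. Let $k$ be even, and let $X$ consist of the vectors $x=(s_i-s_j)_{i<j}$ with $s\in\mathbb R^k$. The hypothesis holds with $\alpha=2/k$. A partition into two parts is a choice of signs $\sigma_{ij}$. For $s\in\{-1,1\}^k$ we have $\|x\|_1\le k^2$ and

$$\sum_{i<j}\sigma_{ij}|s_i-s_j|=\sum_{i<j}\sigma_{ij}(1-s_is_j). \tag{14}$$

Choose the first half of $s$ at random and the second half optimally. Khintchine's inequality then gives an $s$ with $\sum_{i\le k/2<j}\sigma_{ij}s_is_j\ge ck^{3/2}$. Changing the signs of the second half of $s$ changes (14) by at least $2ck^{3/2}$. For one of these two vectors, (14) has absolute value at least $ck^{3/2}\ge c\sqrt{\alpha/2}\,\|x\|_1$.

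All the proofs above are existence proofs, and we claim no efficient algorithm. Nor do we claim that the limiting constant $16$ in (5) is optimal.
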